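# Primal-Dual Nonlinear Rescaling with a Fixed Scaling Parameter for Degenerate and Semidefinite Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyak and Griva proved that, under the standard second-order optimality conditions and for a large fixed scaling parameter $k$, one Newton step per multiplier update gives local linear convergence of the nonlinear rescaling method. We prove local linear convergence for every $k>0$, without linear independence, and for convex matrix inequalities as well as scalar ones. The assumptions are strict complementarity and second-order sufficiency. If the Newton matrix is regularized, the latter can be replaced by an error bound, which is also necessary. The ratio tends to zero as $k$ grows and the regularization vanishes.

For the logarithmic and hyperbolic modified barriers, under the Slater condition and with a nonempty bounded optimal set, we also prove global convergence with $k$ fixed, and show that all but finitely many updates take one Newton step. This holds for scalar constraints with Lipschitz Hessians under the standard conditions. For matrix constraints, it holds for analytic data under a generic nonsingularity condition. A counterexample shows that regularity of the solution alone does not ensure global convergence of the multiplier method in the matrix case.

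**Key Words.** Nonlinear rescaling, primal-dual methods, modified barrier functions, semidefinite programming, degeneracy.

## 1. Introduction

Nonlinear rescaling (NR) methods are an alternative to interior-point methods in which the scaling parameter $k$ need not tend to infinity (Refs. 1–2). Their cost is an unconstrained minimization before each multiplier update. The primal-dual NR (PDNR) method of Polyak and Griva (Ref. 3) replaces this minimization by one Newton step.

The main result of Ref. 3, Theorem 7.3, states that for any $\gamma\in(0,1)$ and any sufficiently large fixed $k$, one PDNR step near the solution reduces the error by the factor $\gamma$. This is called the hot start. The theorem concerns scalar constraints. It assumes Lipschitz Hessians and the standard conditions: linear independence of the active gradients, strict complementarity, and second-order sufficiency. Global convergence is obtained by a path-following phase, which increases $k$.

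Later work improved the local rate to order $1.5$ (Ref. 4) and to order $2$ (Ref. 5). Both results keep the standard conditions and let the scaling parameters grow without bound. Laude (Ref. 6) bounds the Newton work in a proximal exponential multiplier method by adapting the parameter at each step.

Matrix versions of the NR method were introduced for semidefinite programming (Ref. 7). They underlie the solver PENNON (Ref. 8), and a primal-dual variant is used in Ref. 9. Their local theory (Refs. 10–12) requires large $k$, nondegeneracy, strict complementarity, and second-order sufficiency, and it counts multiplier updates rather than Newton steps. Global convergence with a fixed parameter is known for different multiplier methods, namely the trace-exponential method (Ref. 13) and the quadratic augmented Lagrangian method (see Ref. 14). For the matrix modified barrier methods, we know of neither a one-step theorem nor a global theorem with arbitrary fixed $k$.

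We keep $k$ fixed throughout and make three contributions.

The first is Theorem 5.1, which contains Theorem 7.3 of Ref. 3. It removes linear independence and the Lipschitz condition, admits matrix inequalities, and gives a linear rate for every $k>0$. With a regularized Newton matrix, neither the primal nor the dual solution need be unique. For linear and convex quadratic semidefinite programs, strict complementarity is then the only assumption.

The second is Theorem 6.1. For the two modified barrier transformations, and under the assumptions listed in the abstract, the method converges from any interior starting pair without changing $k$, and eventually takes only PDNR steps. In the analytic case this does not require strict complementarity. The convergence is linear exactly when the limit is strictly complementary.

The third is Theorem 7.1. It gives a smooth convex problem with a regular solution on which the matrix hyperbolic NR method, with exact minimization and $k=1$, fails to converge to that solution.

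Several ideas are borrowed. Error bounds have long replaced regularity in proximal and stabilized Newton methods (Refs. 15–17). We apply the Łojasiewicz inequality (Refs. 18–19) after the Burer–Monteiro factorization (Ref. 20), with a tail-sum argument of the kind used in Ref. 21. The exclusion of false limits by their instability is related to Ref. 22. The genericity statement is in the spirit of Ref. 23, and the counterexample is in the spirit of Ref. 24.

Sections 2 and 3 describe the problem and the NR method. Section 4 linearizes the PDNR step. Sections 5–7 contain the three theorems, and Section 8 lists open questions.

## 2. Problem and Assumptions

Let $\mathbb S$ be the space of real symmetric $m\times m$ matrices with a prescribed block-diagonal pattern, and let $\mathbb S_+$ be its positive semidefinite cone. We use Euclidean and Frobenius norms. Eigenbases are chosen block by block. The letters $C$ and $c$ denote positive constants that may change from line to line.

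Let $f:\mathbb R^n\to\mathbb R$ be convex, let $G:\mathbb R^n\to\mathbb S$ be concave in the semidefinite order, and let both be of class $C^2$. The problem is

$$f^*=\min\{f(x)\mid G(x)\succeq0\}.\tag{1}$$

If all blocks have size one, then $G=\operatorname{diag}(c_1,\dots,c_m)$ and (1) is the problem of Ref. 3. We call this the scalar case.

For $z=(x,\Lambda)\in\mathbb R^n\times\mathbb S$, put

$$L(x,\Lambda)=f(x)-\langle\Lambda,G(x)\rangle,\qquad \Theta(z)=\big(\nabla_xL(x,\Lambda),\,G(x)\Lambda\big).$$

We call $z$ *stationary* if $\Theta(z)=0$ and $\Lambda\succeq0$. A stationary pair with $G(x)\succeq0$ is a Karush–Kuhn–Tucker (KKT) pair. The set $Z^*$ of KKT pairs is the set of saddle points of $L$ on $\mathbb R^n\times\mathbb S_+$, so it is closed and convex.

We use three local conditions. The first applies to any stationary pair $z$, and the other two to a pair $z^*=(x^*,\Lambda^*)\in Z^*$.

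**(SO)** The subspace $N_x=\{\xi\mid \nabla^2_{xx}L(z)\xi=0,\ (DG(x)\xi)\Lambda=0\}$ is $\{0\}$.

**(SC)** $G(x^*)+\Lambda^*\succ0$.

**(EB)** For all $z$ near $z^*$,
$$\operatorname{dist}(z,Z^*)\le C\big[\|\Theta(z)\|+\operatorname{dist}(G(x),\mathbb S_+)+\operatorname{dist}(\Lambda,\mathbb S_+)\big].$$

In the scalar case, the standard conditions are (SC), (SO), and linear independence of the active gradients. The global results also use the following assumptions.

**(A)** The optimal set of (1) is nonempty and bounded.

**(B)** There is $\tilde x$ with $G(\tilde x)\succ0$.

**Lemma 2.1.** If $(x',\Lambda)$ and $(x'',\Lambda)$ are stationary and (SO) holds at $(x',\Lambda)$, then $x'=x''$.

**Proof.** Put $\xi=x''-x'$. Every point of the segment $[x',x'']$ minimizes $L(\cdot,\Lambda)$, so $\nabla^2_{xx}L(x',\Lambda)\xi=0$. On this segment the convex functions $f$ and $-\langle\Lambda,G\rangle$ have a constant sum, so both are affine. Hence, for $\tau\in[0,1]$, the positive semidefinite matrix

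$$G(x'+\tau\xi)-(1-\tau)G(x')-\tau G(x'')$$

is orthogonal to $\Lambda$, and its product with $\Lambda$ vanishes. Thus $G(x'+\tau\xi)\Lambda=0$. Differentiation gives $(DG(x')\xi)\Lambda=0$, and therefore $\xi=0$. □

## 3. Nonlinear Rescaling Method

Let $\Psi$ be the class of $C^2$ functions $\psi:(t_0,\infty)\to\mathbb R$, $t_0<0$, such that

$$\psi(0)=0,\quad\psi'(0)=1,\quad\psi'>0,\quad\psi''<0,\quad \sup_{t>0}t\psi'(t)<\infty .$$

It contains the transformations of Ref. 3. We apply $\psi$ to a symmetric matrix through its eigenvalues. By the Daleckii–Krein theorem (see Ref. 25), the resulting map is $C^2$, and at $Y=\operatorname{diag}(t_i)$,

$$(D\psi(Y)[U])_{ij}=\psi[t_i,t_j]U_{ij},\qquad
(D^2\psi(Y)[U,V])_{ij}=\sum_l\psi[t_i,t_l,t_j](U_{il}V_{lj}+V_{il}U_{lj}),\tag{2}$$

where $\psi[\cdot,\cdot]$ and $\psi[\cdot,\cdot,\cdot]$ are divided differences.

Fix $k>0$. On $\mathcal D_k=\{x\mid kG(x)\succ t_0I\}$, define

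$$\mathcal L(x,\Lambda)=f(x)-k^{-1}\langle\Lambda,\psi(kG(x))\rangle,\qquad \Phi(x,\Lambda)=D\psi(kG(x))[\Lambda].$$

The linear map $\Phi(x,\cdot)$ is self-adjoint, so $\nabla_x\mathcal L(x,\Lambda)=\nabla_xL(x,\Phi(x,\Lambda))$. The NR method is

$$x^{s+1}\in\operatorname{Argmin}_x\mathcal L(x,\Lambda^s),\qquad\Lambda^{s+1}=\Phi(x^{s+1},\Lambda^s).\tag{3}$$

On compact subsets of $(t_0,\infty)$ we have $|\psi[t,t']-1|\le C(|t|+|t'|)$. Therefore, for $x$ in a compact subset of $\mathcal D_k$,

$$\|\Phi(z)-\Lambda\|+\|\nabla_x\mathcal L(z)\|\le C\|\Theta(z)\|.\tag{4}$$

The modified barrier functions (MBF) are $\psi(t)=\log(1+t)$ and $\psi(t)=t/(1+t)$, with $t_0=-1$. Both are operator monotone and operator concave (Ref. 25), so $\mathcal L(\cdot,\Lambda)$ is convex for $\Lambda\succeq0$. With $\Omega=I+kG(x)$, the map $\Phi(x,\cdot)$ and its inverse $K(x)$ are

$$\Phi(x,U)=\int_0^\infty(\Omega+\tau I)^{-1}U(\Omega+\tau I)^{-1}d\tau,\qquad K(x)U=\int_0^1\Omega^\tau U\Omega^{1-\tau}d\tau\tag{5}$$

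for the logarithmic MBF, and

$$\Phi(x,U)=\Omega^{-1}U\Omega^{-1},\qquad K(x)U=\Omega U\Omega\tag{6}$$

for the hyperbolic MBF. In both cases $\Phi(x,\cdot)$ preserves the semidefinite order and positive definiteness. Also, $K(x)$ extends continuously to all $x$ with $\Omega\succeq0$.

**Lemma 3.1.** Let $\psi$ be an MBF, $x\in\mathcal D_k$, $\Lambda\succeq0$, and $\Lambda^+=\Phi(x,\Lambda)$. Then

$$\langle\Lambda-\Lambda^+,G(x)\rangle\ge k\langle\Lambda^+,G(x)^2\rangle,\qquad\|\Lambda-\Lambda^+\|\le C\|G(x)\Lambda^+\|,$$

where $C$ is uniform on bounded subsets of $\mathcal D_k$.

**Proof.** Let $t_i>-1$ be the eigenvalues of $kG(x)$. In an eigenbasis, $\Lambda_{ij}=m_{ij}\Lambda^+_{ij}$, where $m_{ij}$ is the logarithmic mean or the product of $1+t_i$ and $1+t_j$. The first claim follows from $t_i(m_{ii}-1)\ge t_i^2$. The second follows from $|m_{ij}-1|\le C(|t_i|+|t_j|)$. □

## 4. Newton Step for the Primal-Dual System

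Let $\psi\in\Psi$ and $\rho\ge0$. A PDNR step from $z=(x,\Lambda)$ computes

$$\big(\nabla^2_{xx}\mathcal L(z)+\rho I\big)\Delta x=-\nabla_x\mathcal L(z),\qquad x^+=x+\Delta x,\tag{7}$$

followed by one of the updates

$$\Lambda^+=\Phi(z)+D_x\Phi(z)\Delta x,\tag{8a}$$

$$\Lambda^+=\Phi(x^+,\Lambda).\tag{8b}$$

In the scalar case with $\rho=0$, formulas (7) and (8a) are the step (18)–(22) of Ref. 3. The update (8b) occurs in the proof of Theorem 7.3 there. A primal regularization is used in Ref. 4. The local analysis does not require the multipliers to be positive semidefinite.

Fix $z^*\in Z^*$, and put $H=\nabla^2_{xx}L(z^*)\succeq0$ and $A=DG(x^*)$. Since $G(x^*)\Lambda^*=0$, we can choose a basis in which

$$G(x^*)=\operatorname{diag}(g_i),\qquad\Lambda^*=\operatorname{diag}(\lambda_i),\qquad g_i\lambda_i=0.$$

Write $\circ$ for the entrywise product. By (2), $D\Phi(z^*)(\xi,U)=E\circ U-Q\circ A\xi$, where

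$$E_{ij}=\psi[kg_i,kg_j],\qquad Q_{ij}=-k\big(\lambda_i\psi[kg_i,kg_i,kg_j]+\lambda_j\psi[kg_i,kg_j,kg_j]\big).$$

**Lemma 4.1.** The matrix $M=\nabla^2_{xx}\mathcal L(z^*)$ is positive semidefinite, with kernel $N_x$. Suppose that $M+\rho I\succ0$, and define a linear map $T(\xi,U)=(\xi^+,U^+)$ by

$$H\xi^+-A^*U^++\rho(\xi^+-\xi)=0,\qquad U^+=E\circ U-Q\circ A\xi^+.\tag{9}$$

Then, for either update (8), as $z$ and $\tilde z\in Z^*$ tend to $z^*$,

$$z^+-\tilde z=T(z-\tilde z)+o(\|z-\tilde z\|).\tag{10}$$

**Proof.** We have $M\xi=H\xi+A^*(Q\circ A\xi)$. The second divided differences of $\psi$ are negative. Hence $Q_{ij}\ge0$, with strict inequality exactly when $\lambda_i+\lambda_j>0$. This proves the first claim.

Eliminating $U^+$ turns (9) into $(M+\rho I)\xi^+=\rho\xi+A^*(E\circ U)$, so $T$ is well defined. The maps $\nabla_x\mathcal L$ and $\Phi$ are $C^1$, and by (4) they take the values $0$ and $\tilde\Lambda$ at $\tilde z$. With $(\xi,U)=z-\tilde z$, continuity of the Newton matrix gives

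$$\Delta x=-(M+\rho I)^{-1}\big(M\xi-A^*(E\circ U)\big)+o(\|z-\tilde z\|).$$

This is the primal part of (10). Expanding (8a) or (8b) gives the dual part. □

Now assume (SC). The sets $\alpha=\{i\mid\lambda_i>0\}$ and $\beta=\{i\mid g_i>0\}$ partition the indices. We have $E=1$ on the $\alpha\alpha$ entries and $0<E<1$ on the others. Moreover, $Q=0$ on the $\beta\beta$ entries, and

$$Q_{ij}=\lambda_i(1-E_{ij})/g_j,\qquad i\in\alpha,\ j\in\beta.$$

After scaling its equations, we can write (9) as

$$Ju^++P(u^+-u)=0,\qquad u=(\xi,U).\tag{11}$$

The operator $J$ does not depend on $k$ or $\rho$. The operator $P$ multiplies each component by a nonnegative weight. They are given in the following table, with the $\beta\alpha$ entries determined by symmetry.

| Component | $Ju$ | Weight in $P$ |
|---|---|---|
| primal | $H\xi-A^*U$ | $\rho$ |
| $i,j\in\alpha$ | $(A\xi)_{ij}$ | $-2/[k\psi''(0)(\lambda_i+\lambda_j)]$ |
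| $i\in\alpha,\ j\in\beta$ | $(A\xi)_{ij}+(g_j/\lambda_i)U_{ij}$ | $(g_j/\lambda_i)E_{ij}/(1-E_{ij})$ |
| $i,j\in\beta$ | $U_{ij}$ | $E_{ij}/(1-E_{ij})$ |

The subspace $W=\{u\mid U_{\beta\beta}=0\}$ is invariant under $J$, $P$, and $T$. For $u\in W$,

$$\langle u,Ju\rangle=\langle\xi,H\xi\rangle+2\sum_{i\in\alpha,\,j\in\beta}(g_j/\lambda_i)U_{ij}^2\ge0.\tag{12}$$

If $Ju=0$, then $u\in W$, and (12) gives $H\xi=0$ and $U_{\alpha\beta}=0$. It follows that

$$N:=\ker J=N_x\times N_\Lambda,\qquad N_\Lambda=\{U\mid G(x^*)U=0,\ A^*U=0\}.\tag{13}$$

**Lemma 4.2.** Assume (SC). Suppose that (SO) or (EB) holds at $z^*$, or that $f$ is at most quadratic and $G$ is affine. Then $Z^*\subset z^*+N$, and the two sets coincide near $z^*$.

**Proof.** If $z^*+u\in Z^*$, then $\Theta$ vanishes on $[z^*,z^*+u]$. Hence $H\xi-A^*U=0$ and $(A\xi)\Lambda^*+G(x^*)U=0$. These equations are equivalent to $Ju=0$.

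Conversely, let $u\in N$. By (13), $A\xi$ has only $\beta\beta$ entries and $U$ has only $\alpha\alpha$ entries. For small $|t|$, the matrices $G(x^*)+tA\xi$ and $\Lambda^*+tU$ are therefore positive semidefinite, and their product is zero.

Under (SO) we have $\xi=0$, so $z^*+tu\in Z^*$. The same inclusion holds for quadratic $f$ and affine $G$. Under (EB), we obtain $\operatorname{dist}(z^*+tu,Z^*)=o(t)$.

In each case the tangent cone to $Z^*$ at $z^*$ is all of $N$. Within $z^*+N$, the convex set $Z^*$ thus has no supporting hyperplane at $z^*$, so $z^*$ is an interior point. □

## 5. Local Rate of Convergence

Put $\omega_k=1/k$ in the scalar case and $\omega_k=\psi(k)/k$ otherwise. As $k\to\infty$, we have $\omega_k=O(1/k)$ if $\psi$ is bounded above, and $\omega_k=O(k^{-1}\log k)$ for every $\psi\in\Psi$.

**Theorem 5.1.** Let $\psi\in\Psi$, and let $z^*\in Z^*$ satisfy (SC). Assume one of the following:

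- (a) (SO) holds at $z^*$, and $\rho\ge0$;
- (b) (EB) holds at $z^*$, and $\rho>0$;
- (c) $f$ is at most quadratic, $G$ is affine, and $\rho>0$.

Then the following statements hold for either update (8).

(i) For every $k>0$, there are $q\in(0,1)$, $C_1>0$, and a neighborhood of $z^*$ such that the PDNR sequence from any $z^0$ in this neighborhood is well defined and converges to some $z^\infty\in Z^*$, with

$$\|z^s-z^\infty\|\le C_1q^s\operatorname{dist}(z^0,Z^*).\tag{14}$$

(ii) There is $C_2$, independent of $k$ and $\rho$, such that for every $k\ge1$,

$$\operatorname{dist}(z^+,Z^*)\le C_2(\rho+\omega_k)\operatorname{dist}(z,Z^*)\tag{15}$$

for all $z$ in a neighborhood of $z^*$ that depends on $k$ and $\rho$.

**Proof.** In all three cases $M+\rho I\succ0$, so Lemmas 4.1 and 4.2 apply. By (11), $T$ is the identity on $N$. For $z$ near $z^*$, we take $\tilde z$ in (10) to be the orthogonal projection of $z$ onto $z^*+N$. Then $\tilde z\in Z^*$ and $\|z-\tilde z\|=\operatorname{dist}(z,Z^*)$.

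Write $\|u\|_P^2=\langle u,Pu\rangle$. For $u\in W$, formulas (11)–(12) give $\langle Tu,P(Tu-u)\rangle\le0$, that is,

$$\|Tu\|_P^2+\|Tu-u\|_P^2\le\|u\|_P^2.\tag{16}$$

Consequently, with $C$ depending only on $J$,

$$\operatorname{dist}(Tu,N)\le C\|JTu\|\le C\|P\|^{1/2}\|Tu-u\|_P\le C\|P\|\,\|u\|,\qquad u\in W.\tag{17}$$

(i) For $u\in W$, inequality (16) shows that $\|T^{s+1}u-T^su\|_P\to0$. By (17), $\operatorname{dist}(T^su,N)\to0$. So the map induced by $T$ on $W/N$ has spectral radius less than one. The map induced on $(\mathbb R^n\times\mathbb S)/W$ has the eigenvalues $E_{ij}\in(0,1)$, $i,j\in\beta$. Hence the map induced on $(\mathbb R^n\times\mathbb S)/N$ also has spectral radius less than one.

There are therefore a seminorm $|\cdot|$ with kernel $N$ and a number $q'<1$ such that $|Tu|\le q'|u|$ for all $u$. Fix $q\in(q',1)$. By (10), for $z$ near $z^*$,

$$|z^+-z^*|\le q|z-z^*|,\qquad\|z^+-z\|\le C|z-z^*|.$$

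A sequence that starts close enough to $z^*$ stays in the region where these bounds hold, because its step lengths are dominated by a geometric series. Its limit lies in $Z^*$, and (14) follows.

(ii) Let $k\ge1$ and $g=\min_{j\in\beta}g_j$. By the properties of $\psi$,

$$E_{\beta\beta}\le\psi'(kg)\le C/k,\qquad E_{\alpha\beta}\le\psi(kg)/(kg)\le C\psi(k)/k$$

entrywise. All these entries are at most $\psi(g)/g<1$. There are no $\alpha\beta$ entries in the scalar case. Thus $\|P\|\le C(\rho+\omega_k)$.

It remains to extend (17) to an arbitrary $u$. Write $u=u_1+u_2$ and $Tu=u_1^++u_2^+$, with the first terms in $W$ and the second in $W^\perp$. By (9) and (11),

$$\|u_2^+\|\le\min\{1,\|P\|\}\|u\|,\qquad Ju_1^++P(u_1^+-u_1)=(A^*U^+_{\beta\beta},0).$$

Since $J$ is monotone on $W$ by (12), it maps $W$ onto $W\cap N^\perp$. In view of (13), we can write

$$(A^*U^+_{\beta\beta},0)=(h,0)+Jv,\qquad h\in N_x,\quad v\in W,\quad\|v\|\le C\|u_2^+\|.$$

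Put $w=(h/\rho,0)$ if $\rho>0$. If $\rho=0$, then $h=0$ by (SO), and we put $w=0$. In both cases $w\in N$ and $Pw=(h,0)$. The vector $y=u_1^+-v-w$ satisfies

$$Jy+P\big(y-(u_1-v)\big)=0,$$

so $y=T(u_1-v)$. By (17),

$$\operatorname{dist}(Tu,N)\le\operatorname{dist}(y,N)+\|v\|+\|u_2^+\|\le C\|P\|\,\|u\|.$$

Apply this to $u=z-\tilde z$, in a neighborhood where the remainder in (10) is at most $\omega_k\|u\|$. This gives (15). □

Under the standard conditions, $N=\{0\}$ and $Z^*=\{z^*\}$. With $\rho=0$ and $k\ge\max\{1,C_2/\gamma\}$, the bound (15) gives Theorem 7.3 of Ref. 3, up to a change of norm. The neighborhood depends on $k$, as it does in the proof given there. For an MBF this is unavoidable, since the step is defined only on $\mathcal D_k$.

The error bound in case (b) cannot be weakened.

**Proposition 5.1.** Let $z^*\in Z^*$ and $\rho>0$. If the conclusion of Theorem 5.1(i) holds for one $k$, then (EB) holds at $z^*$.

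**Proof.** By (4) and Lemma 4.1, $\|z^+-z\|\le C\|\Theta(z)\|$ near $z^*$. As $\Theta$ is locally Lipschitz, also $\|\Theta(z^+)\|\le C\|\Theta(z)\|$. Fix $s$ with $C_1q^s\le1/2$. Then (14) gives

$$\operatorname{dist}(z^0,Z^*)\le2\|z^s-z^0\|\le C\|\Theta(z^0)\|.\qquad\square$$

## 6. Globally Convergent PDNR Method

In this section $\psi$ is an MBF, $k>0$ is fixed, $\rho=0$, and (A) and (B) hold. Put

$$\sigma_s=\big(\sqrt{s+2}\,\log(s+2)\big)^{-1},$$

so that $\sum\sigma_s^2<\infty$. At iteration $s$, a point $y\in\mathcal D_k$ is accepted if

$$\|\nabla_x\mathcal L(y,\Lambda^s)\|\le\sigma_s\min\{\sigma_s,\|y-x^s\|\}.\tag{18}$$

The algorithm is as follows.

**Step 1.** Choose any $x^0\in\mathcal D_k$ and $\Lambda^0\succ0$. Set $s=0$.

**Step 2.** If the Newton point (7) from $z^s$ is defined, lies in $\mathcal D_k$, and satisfies (18), take it as $x^{s+1}$ and go to Step 4.

**Step 3.** Starting at $x^s$, minimize $\mathcal L(\cdot,\Lambda^s)$ by any method that drives the gradient to zero. Take as $x^{s+1}$ the first point that satisfies (18).

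**Step 4.** Set $\Lambda^{s+1}=\Phi(x^{s+1},\Lambda^s)$, increase $s$ by one, and go to Step 2.

We call a sequence *admissible* if it starts as in Step 1, each $x^{s+1}$ satisfies (18), and the multipliers are updated as in Step 4. Both the algorithm and the exact method (3) generate admissible sequences. For such a sequence $\Lambda^s\succ0$, and we write

$$L_s=L(z^s),\qquad e_s=\|\nabla_xL(z^s)\|,\qquad r_s=\|G(x^s)(\Lambda^s)^{1/2}\|,\qquad d_s=\|x^{s+1}-x^s\|.$$

The test (18) says that $e_{s+1}\le\min\{\sigma_s^2,\sigma_sd_s\}$.

**Lemma 6.1.** Step 3 terminates. Every admissible sequence is bounded, $L_s$ converges to some $L_\infty$, and

$$\sum r_s^2<\infty,\qquad\|\Lambda^{s+1}-\Lambda^s\|\le Cr_{s+1}.\tag{19}$$

Every limit point is a stationary pair with $I+kG(x)\succeq0$.

**Proof.** The convex function $\max\{f-f^*,-\lambda_{\min}(G)\}$ has a nonempty bounded zero sublevel set, so it grows at least linearly. Hence

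$$f(x)\ge c\|x\|-C\quad\text{whenever } I+kG(x)\succeq0.\tag{20}$$

Concavity gives $G(x)\preceq C(1+\|x\|)I$, and $\psi(t)\le\log(1+t)$. Thus, for $\Lambda\succeq0$,

$$\mathcal L(x,\Lambda)\ge c\|x\|-C-C\|\Lambda\|\log(2+\|x\|).\tag{21}$$

For $\Lambda\succ0$, the function $\mathcal L(\cdot,\Lambda)$ also tends to infinity at the boundary of $\mathcal D_k$. Its sublevel sets are therefore compact, and standard descent methods drive its gradient to zero. If the gradient at $x^s$ vanishes, then $y=x^s$ satisfies (18). Otherwise, points with small gradient stay away from $x^s$. In either case Step 3 terminates.

Lemma 3.1 and the convexity of $L(\cdot,\Lambda^s)$ give

$$L_{s+1}\ge L(x^{s+1},\Lambda^s)+kr_{s+1}^2\ge L_s+kr_{s+1}^2-e_sd_s.\tag{22}$$

Put $\mu_s=3+\max_{j\le s}\|\Lambda^j\|$. By convexity of $\mathcal L$ and (B),

$$\mathcal L(x^{s+1},\Lambda^s)\le f(\tilde x)+\sigma_s^2\|x^{s+1}-\tilde x\|.$$

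Since $\sigma_s\to0$, comparison with (21) yields $\|x^{s+1}\|\le C\mu_s\log(2+\|x^{s+1}\|)$. Hence $\|x^{s+1}\|\le C\mu_s\log\mu_s$. Convexity of $L$ and (B) also give

$$L_s\le f(\tilde x)-c\|\Lambda^s\|+e_s\|x^s-\tilde x\|.$$

Combining this with the sum of (22), we obtain

$$\mu_s\le\nu_s:=C\Big(1+\sum_{j<s}(e_j+e_{j+1})\mu_j\log\mu_j\Big).$$

Therefore $\log\nu_{s+1}\le[1+C(e_s+e_{s+1})]\log\nu_s$. As $\sum e_s<\infty$, the numbers $\nu_s$ are bounded, and so is $z^s$.

Now $\sum e_sd_s<\infty$ and $L_s$ is bounded. By (22), $L_s$ converges and $\sum r_s^2<\infty$. Lemma 3.1 gives the second part of (19). The last claim follows from $e_s,r_s\to0$. □

**Theorem 6.1.** Let $\psi$ be an MBF, let $k>0$, and assume (A), (B), and one of the following:

- (a) $f$ and $G$ are real analytic, and (SO) holds at every stationary pair with $I+kG(x)\succeq0$;
- (b) the constraints are scalar, the Hessians of $f$ and the $c_i$ are locally Lipschitz, and the standard conditions hold at a KKT pair.

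Then the following statements hold.

(i) Every admissible sequence converges to a KKT pair $z^\infty$, and $\|z^s-z^\infty\|=O(s^{-\delta})$ for some $\delta>0$.

(ii) The algorithm executes Step 3 only finitely many times. Each later iteration is one PDNR step (7), (8b).

(iii) The sequence generated by the algorithm converges R-linearly if and only if $z^\infty$ satisfies (SC).

**Proof.** Let $\mathcal A$ be the compact set of limit points, and put $a_s=(e_s^2+r_s^2)^{1/2}$. Then $\|\Theta(z^s)\|\le Ca_s$.

*Part 1: the limit set.* We show that (SO) holds on $\mathcal A$ and that, for some $\theta\in(1/2,1)$ and all large $s$,

$$|L_s-L_\infty|^\theta\le Ca_s.\tag{23}$$

Consider $F(x,V)=L(x,VV^T)$, where $V$ is block diagonal, and put $V_s=(\Lambda^s)^{1/2}$. Since $\nabla_VF=-2G(x)V$, we have $\|\nabla F(x^s,V_s)\|\le2a_s$.

In case (a), (SO) holds on $\mathcal A$ by Lemma 6.1. The Łojasiewicz inequality (Ref. 18) states that a real analytic function $F$ satisfies $|F(w)-F(\bar w)|^\theta\le C\|\nabla F(w)\|$ near any point $\bar w$, for some $\theta\in(1/2,1)$. Here $F=L_\infty$ on the compact limit set of $(x^s,V_s)$. A finite cover gives (23).

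In case (b), we use an averaging argument as in Ref. 2. We have

$$\lambda_i^S=\lambda_i^0\prod_{s=1}^S(1+kc_i(x^s))^{-p},$$

with $p=1$ or $p=2$. As the multipliers are bounded and $\log(1+t)\le t$, the sums $\sum_{s\le S}c_i(x^s)$ are bounded below. By concavity, every limit point of the averages of the $x^s$ is feasible. Since $f(x^s)\to L_\infty$, convexity gives $L_\infty\ge f^*$.

Each $(\bar x,\bar\Lambda)\in\mathcal A$ satisfies $\min_xL(x,\bar\Lambda)=L_\infty$. So $\bar\Lambda$ is the unique optimal multiplier $\Lambda^*$, and $\bar x=x^*$ by Lemma 2.1. Thus $\mathcal A=\{z^*\}$. The standard conditions make the Hessian of $F$ nonsingular at the critical point $(x^*,(\Lambda^*)^{1/2})$. Hence (23) holds with exponent $1/2$, and also with any larger exponent.

*Part 2: convergence.* Suppose that $(x^s,x^{s+1},\Lambda^s)\to(x',x'',\bar\Lambda)$ along a subsequence. By (19), both $(x',\bar\Lambda)$ and $(x'',\bar\Lambda)$ lie in $\mathcal A$. Lemma 2.1 gives $x'=x''$. Therefore $d_s\to0$.

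Condition (SO) says that $D_x\Theta$ is injective on $\mathcal A$. By compactness and (19), for large $s$,

$$d_s\le C\|\Theta(x^{s+1},\Lambda^s)-\Theta(x^s,\Lambda^s)\|\le C(a_s+a_{s+1}).\tag{24}$$

Let $R_s=\sum_{j\ge s}a_j^2$, which is finite. From (24) and $e_{j+1}\le\sigma_jd_j$, we get

$$\sum_{j\ge s}d_j^2\le CR_s,\qquad\sum_{j\ge s}e_j^2\le C\sigma_{s-1}^2R_{s-1}.$$

Summing (22) and applying the Cauchy–Schwarz inequality, we find for large $s$ that

$$L_\infty-L_s\ge kR_{s+1}-C\sigma_{s-1}R_{s-1}\ge kR_{s+1}-(k/2)R_{s-1}.$$

Put $D_s=R_{s-1}-R_{s+1}=a_{s-1}^2+a_s^2$. By (23),

$$(k/2)R_{s-1}\le|L_\infty-L_s|+kD_s\le CD_s^{1/(2\theta)}.$$

Hence $R_{s+1}\le R_{s-1}-cR_{s-1}^{2\theta}$. As long as $R_s>0$, the quantity $R_s^{1-2\theta}$ therefore increases by at least a fixed positive amount every two steps. It follows that

$$R_s=O(s^{-1-2\delta}),\qquad a_s=O(s^{-1/2-\delta}),\qquad\text{where } 1+2\delta=(2\theta-1)^{-1}>1.\tag{25}$$

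The Cauchy–Schwarz inequality gives $\sum_{s\le j<2s}a_j=O(s^{-\delta})$. Summing over dyadic intervals, we get $\sum_{j\ge s}a_j=O(s^{-\delta})$. By (19) and (24), $z^s$ converges at this rate to a stationary pair $z^\infty$.

*Part 3: feasibility of the limit.* Suppose that $G(x^\infty)$ has a negative eigenvalue. By (5)–(6), the self-adjoint operators $K_s=K(x^s)$ converge to a positive semidefinite operator $K_\infty$ on $\mathbb S$ with an eigenvalue less than one. Choose $\tau<1$ above this eigenvalue and outside the spectrum of $K_\infty$. Define the quadratic form

$$\mathcal Q(X)=\tau^2\|X\|^2-\|K_\infty X\|^2.$$

Then

$$\tau^2\mathcal Q(X)-\mathcal Q(K_\infty X)=\|(\tau^2I-K_\infty^2)X\|^2\ge c\|X\|^2.$$

So there is $s_1$ such that $\mathcal Q(K_sX)\le\tau^2\mathcal Q(X)$ for all $X$ and all $s\ge s_1$.

Choose $X_{s_1}$ with $\mathcal Q(X_{s_1})>0$, and define $X_{s+1}=\Phi(x^{s+1},X_s)$. Since $X_s=K_{s+1}X_{s+1}$, we have $\mathcal Q(X_{s+1})\ge\tau^{-2}\mathcal Q(X_s)$. Thus $X_s$ is unbounded.

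On the other hand, $\Lambda^{s_1}\succ0$ implies $-C\Lambda^{s_1}\preceq X_{s_1}\preceq C\Lambda^{s_1}$. The sequences $X_s$ and $\Lambda^s$ obey the same order-preserving linear recursion. Hence $-C\Lambda^s\preceq X_s\preceq C\Lambda^s$ for all $s\ge s_1$, and $X_s$ is bounded. This contradiction proves (i).

*Part 4: acceptance of the Newton point.* Now $x^\infty\in\mathcal D_k$, and $\nabla^2_{xx}\mathcal L(z^\infty)\succ0$ by Lemma 4.1. For large $s$, the Newton direction at $z^s$ is defined. By (4) and (25), $\|\Delta x\|\le Ca_s=o(\sigma_s)$. The Hessian of $\mathcal L$ is locally Lipschitz, so

$$\|\nabla_x\mathcal L(x^s+\Delta x,\Lambda^s)\|\le C\|\Delta x\|^2.$$

Thus the Newton point satisfies (18) for all large $s$, which proves (ii).

*Part 5: the rate.* If $z^\infty$ satisfies (SC), linear convergence follows from (ii) and Theorem 5.1(i).

Conversely, suppose that the convergence is R-linear. Put $\Phi_s=\Phi(x^s,\cdot)$ and $\epsilon_s=\|\Phi_s-\Phi_\infty\|$. Then $\sum\epsilon_s<\infty$, and $\|\Phi_\infty\|\le1$ by (2). Fix $s$ with $\prod_{j>s}(1+\epsilon_j)\le3/2$.

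Let $v$ be a unit vector in one block with $G(x^\infty)v=0$, and put $Y=vv^T$. Then $\Phi_\infty Y=Y$. For $t>s$, the matrix $Y_t=\Phi_{s+1}\cdots\Phi_tY$ is positive semidefinite and satisfies $\|Y_t-Y\|\le1/2$. By self-adjointness,

$$v^T\Lambda^tv=\langle Y_t,\Lambda^s\rangle\ge\lambda_{\min}(\Lambda^s)/2>0.$$

Letting $t\to\infty$ shows that $\Lambda^\infty$ is positive definite on the kernel of $G(x^\infty)$. This is (SC). □

The nonsingularity condition in case (a) holds for every $k$ if $\nabla^2f$ is everywhere positive definite. It also holds for every $k$ for the max-cut relaxation, where $f(x)=\sum x_i$ and $G(x)=\operatorname{diag}(x)-G_0$. Indeed, a stationary $\Lambda$ has unit diagonal there, so $\operatorname{diag}(\xi)\Lambda=0$ forces $\xi=0$. The next result shows that the condition is generic.

**Corollary 6.1.** Let $f$ and $G$ be real analytic. For Lebesgue almost every $(b,B)\in\mathbb R^n\times\mathbb S$, the problem

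$$\min\{f(x)-\langle b,x\rangle\mid G(x)+B\succeq0\}$$

has the following property. If it satisfies (A) and (B), then for either MBF, every $k>0$, and every choice in Step 1, the algorithm converges R-linearly to a KKT pair and executes Step 3 only finitely many times.

**Proof.** Let $L$ denote the unperturbed Lagrangian. By Sard's theorem, almost every $b$ is a regular value of the map $(x,V)\mapsto\nabla_xL(x,VV^T)$. At a stationary pair $(x,VV^T)$ of the perturbed problem, this map takes the value $b$. Any $\xi\in N_x$ satisfies $\nabla^2_{xx}L\,\xi=0$ and $(DG(x)\xi)V=0$, so it is orthogonal to the range of the derivative of the map. For regular $b$, it follows that $\xi=0$.

For a KKT pair, put $Y=\Lambda-G(x)-B$, and let $Y_+$ be the projection of $Y$ onto $\mathbb S_+$. Then

$$(b,B)=\big(\nabla_xL(x,Y_+),\ Y_+-Y-G(x)\big),$$

and (SC) fails exactly when $\det Y=0$. The right side is a locally Lipschitz map of $\mathbb R^n\times\mathbb S$ into itself, so it sends the null set $\{\det Y=0\}$ to a null set. Theorem 6.1 now gives the result. □

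## 7. A Counterexample for Matrix Constraints

In case (b) of Theorem 6.1, regularity of the solution suffices for every $k$. This does not carry over to matrix constraints, even with exact minimization. Let $\mathbb S$ have blocks of sizes one and two. We identify $\mathbb S$ with $\mathbb R^4$ and write its elements as $x=(t,B)$.

**Theorem 7.1.** Let $G(x)=x$, $\psi(t)=t/(1+t)$, and $k=1$. There are a convex function $f\in C^3$ and a matrix $\Lambda^0\succ0$ with the following properties.

(i) The only KKT pair is $(0,\Lambda^*)$, and $\Lambda^*\succ0$. In particular, (A), (B), (SC), and (SO) hold, and $DG$ is invertible.

(ii) The NR method (3) gives $\lambda_{\min}(G(x^s))\le-1/2$ for all $s\ge1$, and $\Lambda^s$ converges to a singular matrix.

**Proof.** We first construct the trajectory and then an objective that produces it. For $a\ge1$, put

$$Y_1=\begin{pmatrix}1/2&a\\a&4a^2\end{pmatrix},\quad Y_2=\begin{pmatrix}1/2&0\\0&d\end{pmatrix},\quad Y_3=\begin{pmatrix}1/2&-a\\-a&4a^2\end{pmatrix},\quad d=\frac{4a^2-1}{8a^2(16a^2-1)}.$$

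These matrices are positive definite. Their product has trace zero and determinant $\Delta=a^4d/2$, so $(Y_1Y_2Y_3)^2=-\Delta I$. Since $\Delta\to\infty$ as $a\to\infty$, we can fix $a$ with $\Delta\ge3^{12}$.

Extend $Y_s$ with period three, and define

$$B_s=Y_s-I,\qquad U_0=I,\qquad U_s=Y_s^{-1}U_{s-1}Y_s^{-1},\qquad t_s=\exp(3^{-s})-1.$$

Then $1+t_{s-1}=(1+t_s)^3$ and $3^{-s}\le t_s\le t_{s-1}/3$. Also $U_{s+6}=\Delta^{-2}U_s$, so $\|U_s\|=O(t_s^4)$.

Since $(B_s)_{11}=-1/2$, there is a diagonal $\Gamma\succ0$ with $\langle\Gamma,B_s\rangle<0$ for all $s$. After multiplying $\Gamma$ by a large number, we can choose $R$ with $\max_s\|B_s+\Gamma\|<R<\|\Gamma\|$. Put

$$\varphi(B)=\max\{0,\|B+\Gamma\|^2-R^2\}^4.$$

This function is convex and $C^3$. It vanishes on the closed ball $\mathcal B$ with center $-\Gamma$ and radius $R$, and its Hessian is positive definite outside $\mathcal B$. Moreover, $\nabla\varphi(0)\succ0$.

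Let $\chi$ be a smooth function supported in $[2/3,4/3]$ and equal to one near $1$. The functions $\chi(t/t_s)$, $s\ge1$, have disjoint supports in $(0,1)$. Let $p$ be nondecreasing, smooth on $(0,\infty)$, equal to $\max\{0,t\}^4$ for $t\le1$, and constant for $t\ge2$. Define

$$\hat B(t)=\sum_{s\ge1}\chi(t/t_s)B_s,\qquad\hat U(t)=\sum_{s\ge1}\chi(t/t_s)U_s,$$

$$h(t,B)=p(t)\|B-\hat B(t)\|^2+\langle\hat U(t),B-\hat B(t)\rangle.$$

We have $h=0$ for $t\le0$. For $t>0$, put $\bar t=\min\{t,1\}$. For bounded $B$, every derivative of $h$ of order at most three that is of order $j$ in $t$ is $O(\bar t^{\,4-j})$. Hence $h\in C^3$.

Let $\kappa$ be smooth, compactly supported, and equal to one on an open ball $\mathcal O\supset\mathcal B$. For small $\eta>0$, put

$$f(t,B)=t+t^2/2+\varphi(B)+\eta\kappa(B)h(t,B).$$

We check that $f$ is convex. If $t\le0$ or $B\notin\operatorname{supp}\kappa$, the last term has zero Hessian. If $B\in\operatorname{supp}\kappa\setminus\mathcal O$, its Hessian is $O(\eta)$, while the Hessian of the other terms is uniformly positive definite. If $t>0$ and $B\in\mathcal O$, the second derivative of $f$ in a direction $(\tau,X)$ is at least

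$$(1-C\eta)\tau^2-2C\eta\bar t^{\,3}|\tau|\,\|X\|+2\eta\bar t^{\,4}\|X\|^2.$$

This is nonnegative for small $\eta$, uniformly in $t$.

The matrix $\Lambda^*=\nabla f(0)=(1,\nabla\varphi(0))$ is positive definite. Hence $f(x)\ge f(0)+\langle\Lambda^*,x\rangle>f(0)$ for every feasible $x\ne0$, which gives (i).

Finally, put $x^s=(t_s,B_s)$ and $\Lambda^s=(1+t_s,\eta U_s)$. By construction and (6),

$$\nabla f(x^s)=\Lambda^s=\Phi(x^s,\Lambda^{s-1}),\qquad s\ge1.$$

So $x^s$ minimizes $\mathcal L(\cdot,\Lambda^{s-1})$, which is strictly convex because $\Lambda^{s-1}\succ0$. Thus this is the sequence (3). Since $(B_s)_{11}=-1/2$ and $\Lambda^s\to(1,0)$, statement (ii) follows. □

## 8. Concluding Remarks

At a strictly complementary solution, the hot start is governed by the linearized equation (11). Its monotone structure replaces both linear independence and the requirement that $k$ be large. Global convergence with fixed $k$ is more delicate for matrix constraints than for scalar ones, because the multiplier updates do not commute. In Theorem 7.1, every update expands the multiplier in some direction, yet their product sends the whole $2\times2$ block to zero.

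Three questions remain open. First, Theorem 6.1 gives no bound on the work done before the hot start. Second, we do not know whether, for linear semidefinite programs, the multipliers in (3) converge to an optimal one for every $k$ without the nonsingularity condition. Third, when the optimal matrix multiplier is not unique, we do not know whether the limit must be strictly complementary whenever some KKT pair is.

## References

1. Polyak, R., *Modified Barrier Functions (Theory and Methods)*, Mathematical Programming, Vol. 54, pp. 177–222, 1992.
2. Polyak, R., and Teboulle, M., *Nonlinear Rescaling and Proximal-Like Methods in Convex Optimization*, Mathematical Programming, Vol. 76, pp. 265–284, 1997.
3. Polyak, R., and Griva, I., *Primal-Dual Nonlinear Rescaling Method for Convex Optimization*, Journal of Optimization Theory and Applications, Vol. 122, pp. 111–156, 2004.
4. Griva, I., and Polyak, R., *Primal-Dual Nonlinear Rescaling Method with Dynamic Scaling Parameter Update*, Mathematical Programming, Vol. 106, pp. 237–259, 2006.
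5. Polyak, R., *Primal-Dual Exterior Point Method for Convex Optimization*, Optimization Methods and Software, Vol. 23, pp. 141–160, 2008.
6. Laude, E., *All Roads Lead to Rome: Path-Following Augmented Lagrangian Methods via Bregman Proximal Regularization*, arXiv:2602.15710, 2026.
7. Mosheyev, L., and Zibulevsky, M., *Penalty/Barrier Multiplier Algorithm for Semidefinite Programming*, Optimization Methods and Software, Vol. 13, pp. 235–261, 2000.
8. Kočvara, M., and Stingl, M., *PENNON: A Code for Convex Nonlinear and Semidefinite Programming*, Optimization Methods and Software, Vol. 18, pp. 317–333, 2003.
9. Habibi, S., Kavand, A., Kočvara, M., and Stingl, M., *Barrier and Penalty Methods for Low-Rank Semidefinite Programming with Application to Truss Topology Design*, Preprint, 2021.
10. Stingl, M., *On the Solution of Nonlinear Semidefinite Programs by Augmented Lagrangian Methods*, PhD Thesis, University of Erlangen-Nürnberg, 2006.
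11. Noll, D., *Local Convergence of an Augmented Lagrangian Method for Matrix Inequality Constrained Programming*, Optimization Methods and Software, Vol. 22, pp. 777–802, 2007.
12. Zhang, L., Li, Y., and Wu, J., *Nonlinear Rescaling Lagrangians for Nonconvex Semidefinite Programming*, Optimization, Vol. 63, pp. 899–920, 2014.
13. Doljansky, M., and Teboulle, M., *An Interior Proximal Algorithm and the Exponential Multiplier Method for Semidefinite Programming*, SIAM Journal on Optimization, Vol. 9, pp. 1–13, 1998.
14. Cui, Y., Sun, D., and Toh, K. C., *On the R-Superlinear Convergence of the KKT Residuals Generated by the Augmented Lagrangian Method for Convex Composite Conic Programming*, Mathematical Programming, Vol. 178, pp. 381–415, 2019.
15. Luque, F. J., *Asymptotic Convergence Analysis of the Proximal Point Algorithm*, SIAM Journal on Control and Optimization, Vol. 22, pp. 277–293, 1984.
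16. Wright, S. J., *Superlinear Convergence of a Stabilized SQP Method to a Degenerate Solution*, Computational Optimization and Applications, Vol. 11, pp. 253–275, 1998.
17. Fischer, A., *Local Behavior of an Iterative Framework for Generalized Equations with Nonisolated Solutions*, Mathematical Programming, Vol. 94, pp. 91–124, 2002.
18. Łojasiewicz, S., *Ensembles Semi-Analytiques*, Institut des Hautes Études Scientifiques, Bures-sur-Yvette, France, 1965.
19. Absil, P. A., Mahony, R., and Andrews, B., *Convergence of the Iterates of Descent Methods for Analytic Cost Functions*, SIAM Journal on Optimization, Vol. 16, pp. 531–547, 2005.
20. Burer, S., and Monteiro, R. D. C., *A Nonlinear Programming Algorithm for Solving Semidefinite Programs via Low-Rank Factorization*, Mathematical Programming, Vol. 95, pp. 329–357, 2003.
21. Feireisl, E., and Simondon, F., *Convergence for Semilinear Degenerate Parabolic Equations in Several Space Dimensions*, Journal of Dynamics and Differential Equations, Vol. 12, pp. 647–673, 2000.
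22. Chizat, L., and Bach, F., *On the Global Convergence of Gradient Descent for Over-Parameterized Models Using Optimal Transport*, Advances in Neural Information Processing Systems, Vol. 31, 2018.
23. Alizadeh, F., Haeberly, J. P. A., and Overton, M. L., *Complementarity and Nondegeneracy in Semidefinite Programming*, Mathematical Programming, Vol. 77, pp. 111–128, 1997.
24. Bolte, J., and Pauwels, E., *Curiosities and Counterexamples in Smooth Convex Optimization*, Mathematical Programming, Vol. 195, pp. 553–603, 2022.
25. Hiai, F., *Matrix Analysis: Matrix Monotone Functions, Matrix Means, and Majorization*, Interdisciplinary Information Sciences, Vol. 16, pp. 139–248, 2010.
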